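# A parameter-free Wilks bound for ARCH models, with an application to adaptive pointwise estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the log-likelihood ratio of the Gaussian ARCH($p$) model obeys an exponential bound whose constants depend on $p$ alone. The bound holds for every sample size, every history and every parameter value. It covers stationary, critical and explosive processes, with or without vanishing coefficients, and it needs no compactness, mixing or moment condition on the process. It gives finite-sample confidence sets that locate the ARCH coefficients at the root-$n$ rate. It also gives critical values for local change-point analysis that do not involve the unknown parameter. For GARCH models no such constant exists, but a parameter-free bound of order $\log n$ holds.

## 1 Introduction

Likelihood inference in the ARCH model (Engle, 1982) and the GARCH model (Bollerslev, 1986) has been developed one regime at a time. The estimator is asymptotically normal at interior stationary points (Berkes et al., 2003). When some coefficients vanish, the limit changes and further conditions are needed (Francq and Zakoïan, 2007). Explosive processes have a theory of their own (Jensen and Rahbek, 2004; Chan and Ng, 2009; Francq and Zakoïan, 2012). These results fix the parameter and let the sample grow. For linear autoregressions there is also inference that is uniform across regimes (Mikusheva, 2007) and across initial conditions (Andrews et al., 2026).

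Uniformity matters most when a model is fitted locally. Mercurio and Spokoiny (2004) and Spokoiny (2009) search for the longest recent interval on which volatility is constant. Čížek, Härdle and Spokoiny (2009), henceforth CHS, extend the search to local ARCH and GARCH models. Their intervals may be short and may start just after a break, so the process on them need not be close to stationarity.

The basis of the CHS theory is a nonasymptotic Wilks bound, their Theorem 2.1. It assumes a compact parameter set and an ergodicity condition, and its constants depend on the true parameter. So do their simulated critical values, which for ARCH(1) on the shortest interval rise from 15.5 to 88.6 as the coefficient goes from 0 to 0.9. CHS therefore choose critical values using estimated parameters, and later work uses the bootstrap (Klochkov et al., 2019). This leaves open whether any threshold is valid for all parameters at once.

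General finite-sample tools do not answer this question. Quadratic expansions (Spokoiny, 2012) require a deterministic information matrix. Bounds for self-normalized martingales allow random information but grow with its range (Lai and Wei, 1982; de la Peña et al., 2004; Whitehouse et al., 2023). Sample splitting (Nguyen, 2020) controls a different statistic. Nor can a positive answer be taken for granted: in logistic regression with two or more covariates, the worst-case likelihood ratio grows with the sample size (Chardon et al., 2026).

We prove that for ARCH($p$) the answer is positive, on the whole parameter space and conditionally on any past. To our knowledge, even tightness was not known in this generality. We also show that the property fails once a GARCH term is added, although a logarithmic bound survives.

The difficulty is that the observed information has no deterministic order. In a nonstationary ARCH(2) process with $\alpha_1=0$, the odd and even log-squares move like two independent random walks. The logarithm of the information about $\alpha_1$ then spreads over a range of order $\sqrt n$, and a union bound over its values costs $\log n$. We avoid this cost by splitting the score into a fast and a slow part. The change of measure for the fast part barely moves the trajectory, so it nearly preserves the order of the information. The slow part is negligible unless the information is close to a deterministic value.

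Section 2 states the results for parametric models. Section 3 applies them to adaptive pointwise estimation, and Section 4 concludes. All proofs are in the Appendix.

## 2 Parametric conditional heteroscedasticity models

### 2.1 ARCH models

Let $Y_t=\sigma_t\varepsilon_t$, where the $\varepsilon_t$ are independent standard normal variables and $\sigma_t^2=\sigma_t^2(\theta^*)$ with
$$\sigma_t^2(\theta)=\omega+\sum_{j=1}^p\alpha_jY_{t-j}^2,\qquad \theta=(\omega,\alpha_1,\dots,\alpha_p)\in\Theta=(0,\infty)\times[0,\infty)^p .$$
We observe the process on $I=\{1,\dots,n\}$. The history $Y_0,\dots,Y_{1-p}$ consists of arbitrary given numbers. Put
$$L_I(\theta)=-\frac12\sum_{t\in I}\Big\{\log\sigma_t^2(\theta)+\frac{Y_t^2}{\sigma_t^2(\theta)}\Big\},$$
$$L_I(\theta,\theta')=L_I(\theta)-L_I(\theta'),\qquad W_I(\theta')=\sup_{\theta\in\Theta}L_I(\theta,\theta').$$

**Theorem 2.1.** *For every $p\ge1$ there is a constant $C_p\ge1$ such that, for all $n\ge1$, all $\theta^*\in\Theta$, all histories and all $z\ge0$,*
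$$P_{\theta^*}\big(W_I(\theta^*)>z\big)\le C_p\,e^{-z/C_p}.$$
*In particular, every moment of $W_I(\theta^*)$ is bounded by a constant depending only on $p$ and the order of the moment.*

**Remark 2.1.** Since the history is arbitrary, the bound holds conditionally on the past on any interval where the model is correct, whatever generated the earlier data. It remains true when the likelihood is maximized over a subset of $\Theta$. Unlike Theorem 2.1 of CHS, it requires Gaussian innovations.

Confidence sets follow at once.

**Corollary 2.2.** *Let $\mathcal E_I(z)=\{\theta\in\Theta:W_I(\theta)\le z\}$. For $\rho\in(0,1)$ and $z=C_p\log(C_p/\rho)$, this set contains $\theta^*$ with probability at least $1-\rho$.*

The next result shows that these sets shrink at the parametric rate in every regime. It says nothing about $\omega$, which cannot be estimated consistently in the explosive case.

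**Theorem 2.3.** *Put $\Upsilon=\max\{1,\max_j(\alpha_j^*)^{1/j}\}$. For all $z\ge0$ and $\rho>0$ there is $C=C(p,z,\rho)$ such that, for all $n\ge9p$, all $\theta^*\in\Theta$ and all histories, with probability at least $1-\rho$,*
$$|\alpha_i-\alpha_i^*|\le C\,\Upsilon^i n^{-1/2}\qquad\text{for all }\theta\in\mathcal E_I(z)\text{ and }1\le i\le p .$$

### 2.2 GARCH models

Now add $\sum_{j=1}^q\beta_j\sigma_{t-j}^2(\theta)$ to $\sigma_t^2(\theta)$, with $\beta_j\ge0$. The history then includes given nonnegative initial variances, common to all $\theta$. Define $W_I$ as before, with $\Theta=(0,\infty)\times[0,\infty)^{p+q}$.

**Theorem 2.4.** *Let $p,q\ge1$.*

*(i) There is $C=C(p,q)$ such that, for all $n\ge2$, all $\theta^*\in\Theta$, all histories and all $z\ge0$,*
$$P_{\theta^*}\big(W_I(\theta^*)>z+C\log(n+z)\big)\le2e^{-z}.$$

*(ii) If $\theta^*=(1,0,\dots,0)$ and all initial values equal one, then $W_I(\theta^*)\to\infty$ in probability.*

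Thus, among the GARCH($p,q$) models with $p\ge1$, a bound free of both the parameter and the sample size exists if and only if $q=0$. Part (ii) adapts an argument of Hartigan (1985). See Hannan (1982) for the ARMA analogue, and Andrews (2001) for the limit when $\beta$ stays away from one.

## 3 Pointwise adaptive estimation

### 3.1 Test of homogeneity and choice of critical values

We use the CHS procedure with a local ARCH($p$) model. Fix a time $T$ and intervals $I_k=[T-m_k+1,T]$ with $m_0<\dots<m_K$. Let $\tilde\theta_J$ maximize $L_J$ over a compact set $\Theta_0\subset\Theta$. Compactness serves only to make the maximum attained.

For $k\ge1$, let $\mathcal T_k$ be a set of split points of $I_k$ that contains $T-m_l$ for every $l<k$. With $J=I_k\cap(-\infty,\tau]$ and $J'=(\tau,T]$, the test statistic is
$$T_k=\max_{\tau\in\mathcal T_k}\big\{L_J(\tilde\theta_J)+L_{J'}(\tilde\theta_{J'})-L_{I_k}(\tilde\theta_{I_k})\big\}.$$
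For a level $\rho\in(0,1)$, take
$$\mathfrak z=2C_p\log(3C_pN/\rho),\qquad N=\sum_{k=1}^K|\mathcal T_k| .$$
Let $\hat k$ be the largest $k\ge0$ with $T_1,\dots,T_k\le\mathfrak z$, and put $\hat\theta=\tilde\theta_{I_{\hat k}}$. The critical value involves only the order, the level and the number of tests.

### 3.2 The oracle result

Suppose now that $Y_t=s_t\varepsilon_t$, where $s_t$ is any positive function of the past observations. Following CHS, measure the modeling bias on $I_k$ by
$$\Delta=E\sum_{t\in I_k}\mathcal K\big(s_t^2,\sigma_t^2(\theta)\big),\qquad \mathcal K(v,v')=\tfrac12\{v/v'-1-\log(v/v')\}.$$

**Theorem 3.1.** *Fix $k\le K$ and $\theta\in\Theta_0$. The event*
$$\hat k\ge k,\qquad L_{I_k}(\tilde\theta_{I_k},\theta)\le\mathfrak z,\qquad L_{I_k}(\tilde\theta_{I_k},\hat\theta)\le\mathfrak z$$
*fails with probability at most $\rho$ if $\Delta=0$. In general it fails with probability at most $(\Delta+\log2)/\log(1/\rho)$.*

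Hence false alarms are controlled for all parameters and all pasts. Moreover, the adaptive estimate lies in the confidence set of any given interval with small bias.

**Remark 3.1.** Theorem 3.1 gives the level form of the calibration condition in Section 3.3 of CHS. They also use a version that weights each false alarm by a power of its loss, and their tables refer to that version. We make no claim about it.

## 4 Conclusion

The ARCH likelihood ratio is bounded uniformly over parameters, histories and sample sizes. Local ARCH estimation can therefore be calibrated without a pilot estimate, as local constant estimation can. This adds a theoretical reason to the empirical case made by CHS for low-order local ARCH models.

Three questions remain. Our proof does not give a numerically useful value of $C_p$. It does not cover non-Gaussian innovations. Finally, Theorem 2.4 leaves open the exact worst-case growth for GARCH, which we expect to be $\log\log n$.

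## Appendix: Proofs

The constants $c,C>0$ depend only on $p$ and may change from line to line. "Large" means larger than such a constant. Sequences are indexed by $1,\dots,n$ and set to zero elsewhere, and $\|\cdot\|$ is the Euclidean norm. The process itself is defined for all $t\ge1$. Write
$$\eta_t=\varepsilon_t^2,\qquad \xi_t=\log\eta_t,\qquad y_t=\log Y_t^2 .$$
The density of $\xi_t$ is proportional to $\exp\{(\xi-e^\xi)/2\}$, so $Ee^{|\xi_t|/4}<\infty$. Let $x_t=(1,Y_{t-1}^2,\dots,Y_{t-p}^2)$, with coordinates indexed by $0,\dots,p$, so that $\sigma_t^2(\theta)=\theta\cdot x_t$.

### A.1 Reductions and notation

For fixed innovations, $L_I(\theta,\theta^*)$ is continuous in $\theta^*$ and in the history. By Fatou's lemma we may assume that all coordinates of $\theta^*$ and all squared historical values are positive. Put
$$\mu=\max_j j^{-1}\log\alpha_j^*,\qquad \bar\alpha_j=\alpha_j^*e^{-\mu j}\le1,$$
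and fix $j_0$ with $\bar\alpha_{j_0}=1$. Define
$$\Gamma=\max_{1\le s\le p}e^{-\mu s}EY_s^2,\qquad t_*=\sup\{t\ge1:\omega^*e^{-\mu t}\le5^t\Gamma\}\in[1,\infty].$$

Split $I$ into $J_1=I\cap[1,t_*]$, $J_2=I\cap(t_*+p,\infty)$ and at most $p$ other points. The supremum $W_I$ is at most the sum of the suprema over the pieces. A single observation contributes at most $(\eta_t-1-\xi_t)/2$, which has an exponential moment. It is therefore enough to bound $W_J$ for $J\in\{J_1,J_2\}$ with $|J|\ge4p$. Fix such a $J$.

For $0\le i\le p$ define the normalized regressors and their *levels*,
$$w_{t,i}=\frac{x_{t,i}}{\sigma_t^2}\,1\{t\in J\},\qquad \ell_i=\lfloor\log\|w_i\|\rfloor,\qquad \ell=(\ell_0,\dots,\ell_p).$$
Here $w_i=(w_{t,i})_t$. In scalar products such as $u\cdot w_t$, the symbol $w_t$ means $(w_{t,i})_i$.

The numbers $\pi_{t,i}=\theta_i^*x_{t,i}/\sigma_t^2$ sum to one over $i$. Given the data, they define a *backward chain*. From a site $t\ge1$ it jumps to $t-j$ with probability $\pi_{t,j}$ and is killed with probability $\pi_{t,0}$. It stops on reaching the history. The probability that it starts with $t=s_0>s_1>\dots>s_k$ is
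$$\Big(\prod_{j=1}^k\bar\alpha_{s_{j-1}-s_j}\Big)\Big(\prod_{j=1}^{k-1}\eta_{s_j}\Big)\frac{e^{\mu(t-s_k)}Y_{s_k}^2}{\sigma_t^2}.\tag{A.1}$$

Let $(\Pi d)_t=\sum_{j=1}^p\pi_{t,j}d_{t-j}$, and let $A_M=M^{-1}\sum_{k=1}^M\Pi^k$. Both operators preserve predictability. The chain visits each site at most once. Hence $0\le A_M(t,s)\le M^{-1}1\{0<t-s\le pM\}$, and the row sums of $A_M$ are at most one. It follows that
$$\|A_Mv\|_\infty\le\|v\|_\infty,\qquad\|A_Mv\|\le\sqrt p\,\|v\|,\qquad\|A_Mv\|\le\sqrt{p/M}\,\|v\|_1.\tag{A.2}$$
With $d=M^{-1}\sum_{k=1}^M\sum_{0\le j<k}\Pi^jv$ we have $|d|\le|v|+MA_M|v|$. This gives the decomposition familiar from the mean ergodic theorem:
$$v-A_Mv=(1-\Pi)d,\qquad\|d\|\le2\sqrt p\,M\|v\|.\tag{A.3}$$

### A.2 Changes of measure that preserve the levels

**Lemma A.1.** *Let $y,y'$ be the paths generated by $\xi,\xi'$. Then $\|y-y'\|_\infty\le\|\xi-\xi'\|_1$, and each $w_{t,i}$ changes by a factor of at most $\exp(2\|y-y'\|_\infty)$. If $\xi-\xi'=(1-\Pi)d+\zeta$, with $\Pi$ computed from $y$, then*
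$$\|y-y'\|_\infty\le\|d\|+p\|d\|^2+\|\zeta\|_1 .$$

*Proof.* The map $y\mapsto\log\sigma_t^2$ is 1-Lipschitz in the supremum norm. This gives the first claim by induction, and the second directly.

The path $y-d$ is generated by
$$\xi''_t=\xi_t-d_t-\log\Big(\pi_{t,0}+\sum_{j\ge1}\pi_{t,j}e^{-d_{t-j}}\Big).$$
By Jensen's inequality and Hoeffding's lemma, the logarithm differs from $-(\Pi d)_t$ by at most $\max_jd_{t-j}^2/2$. Hence $\|\xi''-\xi'\|_1\le p\|d\|^2+\|\zeta\|_1$. Apply the first claim to $\xi''$ and $\xi'$. ∎

For a predictable sequence $b$ with all $b_t<1$, put
$$S(b)=\sum_t(\eta_t-1)b_t,\qquad\Lambda(b)=\frac12\sum_t\{\eta_tb_t+\log(1-b_t)\}.$$
Then $e^{\Lambda(b)}$ is a probability density with respect to $P$. Under the resulting measure, the sequence $\xi'_t=\xi_t+\log(1-b_t)$ has the law that $\xi$ has under $P$. Write $\operatorname{disp}(b)=\|y-y'\|_\infty$, where $y'$ is generated by this $\xi'$.

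If $\|b\|_\infty\le1/2$, then
$$S(b)-\|b\|^2\le2\Lambda(b)\le S(b)-\|b\|^2/3.\tag{A.4}$$
For any predictable $b$, Markov's inequality applied to $b_t1\{|b_t|\le1/2\}$ therefore gives
$$P\big(\|b\|_\infty\le1/2,\ S(b)>\|b\|^2+2z\big)\le e^{-z}.\tag{A.5}$$

The next lemma allows the sequence to be chosen after the levels have been seen. Call $b$ *$M$-tame* if $\|b\|_\infty\le1/2$, $\|b\|\le M$, and $b=(1-\Pi)d+\zeta$ for some $d,\zeta$ with $\|d\|\le M^2$ and $\|\zeta\|_1\le M^2$.

**Lemma A.2.** *Let $b^l$, $l\in\mathbb Z^{p+1}$, be predictable sequences, and put $b=b^\ell$.*

*(i) If all $b_t^l<1$, then $P(\Lambda(b)>z,\ \operatorname{disp}(b)\le H)\le(4H+3)^{p+1}e^{-z}$.*

*(ii) For $M\ge2$, $P(b\text{ is }M\text{-tame},\ S(b)>\|b\|^2+C\log M)\le1/M$.*

*Proof.* Let $P_l$ have density $e^{\Lambda(b^l)}$. By Lemma A.1, the probability in (i) is at most
$$e^{-z}\sum_lP_l\big(\ell=l,\ \operatorname{disp}(b^l)\le H\big)\le e^{-z}\sum_lP_l\big(\|\ell(\xi')-l\|_\infty\le2H+1\big).$$
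The law of $\ell(\xi')$ under $P_l$ does not depend on $l$. The last sum is thus at most $(4H+3)^{p+1}$.

For (ii), truncate each $b^l$ as in (A.5). If $b$ is $M$-tame, then $\|\xi-\xi'-b\|_1\le\|b\|^2$, and Lemma A.1 gives $\operatorname{disp}(b)\le CM^4$. Now use (i) and (A.4). ∎

### A.3 Reference values for the levels

For $1\le i\le p$, put $g_i=|J|^{1/2}e^{-\mu i}$ if $J=J_1$, and $g_i=|J|^{1/2}$ if $J=J_2$.

**Lemma A.3.** *For $1\le i\le p$ and $H\ge1$, $P(\ell_i\le\log g_i-H)\le C/H$. If $J=J_2$, then also $P(\ell_i\ge\log g_i+H)\le C/H$.*

*Proof.* Let $B_t=\max\{5^t\Gamma,\omega^*e^{-\mu t}\}$. If $e^{-\mu}<5$, the first entry is always the larger, because $\Gamma\ge\omega^*e^{-\mu}$. In all cases $B_{t+1}\ge5B_t$, and the first entry attains the maximum exactly when $t\le t_*$.

Minkowski's inequality gives
$$\|Y_t^2\|_{L^2}\le\sqrt3\Big(\omega^*+\sum_j\alpha_j^*\|Y_{t-j}^2\|_{L^2}\Big).$$
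Hence $\|Y_t^2\|_{L^2}\le3^{t/2}EY_t^2$. Using this for $t\le p$ and induction for $t>p$, we obtain
$$e^{-\mu t}\|Y_t^2\|_{L^2}\le4B_t.\tag{A.6}$$
In particular $\|Y_t^2\|_{L^2}\le4\omega^*$ for $t>t_*$. For $J=J_2$ this gives $E\|w_i\|^2\le16|J|$, which proves the second claim.

For $t\in J$ we have $\log w_{t,i}=y_{t-i}-y_t+\xi_t$. So if $s+i,\dots,s+ki\in J$, Jensen's inequality gives
$$\log\|w_i\|\ge\tfrac12\log k+\frac1k\Big(y_s-y_{s+ki}+\sum_{j=1}^k\xi_{s+ji}\Big).$$
We choose $s$ as follows and take $k$ maximal, so that $k\ge|J|/(2p)$.

For $J_1$, let $s\le p$ attain the maximum defining $\Gamma$. The path generated by $\xi=0$ is $\log EY_t^2$, so Lemma A.1 gives $y_s\ge\mu s+\log\Gamma-\sum_{t\le p}|\xi_t|$. By (A.6), the positive part of $y_{s+ki}-\mu(s+ki)-\log\Gamma$ has mean at most $Ck$.

For $J_2$, let $s=t_*+p$. Then $y_s\ge\log\omega^*+\xi_s$ and $E(y_{s+ki}-\log\omega^*)^+\le C$.

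In both cases $E(\log g_i-\ell_i)^+\le C$, and Markov's inequality applies. ∎

### A.4 The slow part of the score

In this subsection, $R$ is a large integer, $M\ge R^{200}$ is an integer, and $k\in\{0,\dots,3R\}^{p+1}$ is fixed. With $\delta=1/(4p+4)$, define the predictable sequences
$$v^l_{t,i}=e^{k_i-l_i}w_{t,i}\,1\{e^{k_i-l_i}w_{t,i}\le\delta\},$$
and put $v_i=v_i^\ell$. Call the index $i$ *$M$-high* if $i=0$, or if $J=J_1$ and $\ell_i\ge\log g_i+M^3$.

**Lemma A.4.** *For each $i$,*
$$P\big(i\text{ is }M\text{-high},\ \|v_i\|^2\le8R^2,\ \|A_Mv_i\|>M^{-0.02}\big)\le1/M.$$

*Proof.* Only the $i$th level matters, so here $l$ is an integer. In Steps 1–3 it is fixed, and $v=v_i^l$. Put
$$m=\lceil M^{1/4}\rceil,\qquad v_s^*=\max\{v_r:s-pM\le r\le s-m\}.$$
A step of length $j$ is *cheap* if $\bar\alpha_j\ge e^{-M^2}$, and *costly* otherwise. For $s>m+p$, let $F_s$ be the probability that the chain started at $s$ leaves $[s-m,s]$ alive and by cheap steps only.

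A site $s$ is *elevated* if $i=0$ or $w_{s,i}\ge e^{-\mu i+M^3/2}$. It is *resonant* if it is elevated, $s>m+p$, $F_s\ge1/2$, and $v_s^*/M<v_s\le Mv_s^*$. Resonance of $s$ is $\mathcal F_{s-1}$-measurable, where $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

*Step 1: $P(s\text{ is resonant}\mid\mathcal F_{s-m-1})\le M^{-0.1}$.*

Let $U$ be the deterministic set of sites in $[s-m,s-1]$ that can be reached from $s$ by cheap steps. Let $\mathcal G$ be generated by the $\xi_r$ with $r<s$ and $r\notin U$. Put $\Xi=\sum_{r=s-m}^{s-1}|\xi_r|$, so that $P(\Xi>M^2)\le C/M$.

By (A.1), $Z=F_s\sigma_s^2$ is a nonzero polynomial in $(\eta_r)_{r\in U}$ with nonnegative $\mathcal G$-measurable coefficients. Each monomial has degree at least $\lfloor m/p\rfloor$. Adding $h\in(0,1]$ to all $\xi_r$, $r\in U$, therefore raises $\log Z$ by at least $h\lfloor m/p\rfloor$. By Pinsker's inequality, this shift changes their joint law by at most $h\sqrt m$ in total variation. Comparing the upper tails of $\log Z$ before and after the shift, as in the method of Chatterjee (2019), we get
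$$P\big(a\le\log Z<a+3\log M\mid\mathcal G\big)\le C\log M/\sqrt m\tag{A.7}$$
for every $\mathcal G$-measurable $a$.

Let $x^\circ$ be the value of $x_{s,i}$ when $\eta_r$ is set to zero for all $r\in U$. It is $\mathcal G$-measurable, and it equals $x_{s,i}$ if $i=0$. Suppose $i\ge1$. For $r\in U$, the probability (A.1) of a cheap path from $s$ to $r$ is at most one. Hence
$$e^{\mu(s-r)}Y_r^2\le e^{mM^2+\Xi}\sigma_s^2 .$$
Expand $x_{s,i}=Y_{s-i}^2$ along backward paths, stopping each at its first visit to $U$. At most $2^m$ stopped paths end in $U$, and all $\bar\alpha_j\le1$. Thus
$$0\le x_{s,i}-x^\circ\le2^me^{mM^2+2\Xi-\mu i}\sigma_s^2 .$$
If $s$ is elevated and $\Xi\le M^2$, the right side is at most $x_{s,i}/2$.

Now $Z=F_sx_{s,i}/w_{s,i}$, and $v_s^*$ is $\mathcal F_{s-m-1}$-measurable. So if $s$ is resonant and $\Xi\le M^2$, then $\log Z$ lies in a $\mathcal G$-measurable interval of length $2\log(2M)$. The claim follows from (A.7).

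*Step 2: bad sites.*

Put $\Xi_s=\sum_{s<r\le s+pM}|\xi_r|$. Call $s\ge1$ *bad* if $\Xi_s>M^2/2$, or if $(s,s+pM]$ contains more than $M^{0.92}$ resonant sites.

Let $N_s$ be the number of resonant sites in $(s+m,s+pM]$. Apply Step 1 successively within each residue class modulo $m$, and then Hölder's inequality across the classes. This gives
$$E(e^{N_s/m}\mid\mathcal F_s)\le\exp(CM^{0.9}/m).$$
Also $Ee^{\Xi_s/4}\le C^M$. Therefore
$$P(s\text{ is bad}\mid\mathcal F_s)\le e^{-\sqrt M}.\tag{A.8}$$

*Step 3: a pathwise bound.* Let $v'$ be the restriction of $v$ to the elevated sites that are not bad. We claim that
$$\|A_Mv'\|^2\le8pM^{-0.08}\|v\|^2.\tag{A.9}$$

Fix $t$, and let $s_0\ge1$ be the smallest site in $[t-pM,t-1]$ that is not bad. If there is none, then $(A_Mv')_t=0$. The interval $(s_0,t]$ contains at most $M^{0.92}$ resonant sites, and the sum of $|\xi_r|$ over it is at most $M^2/2$.

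We first count the costly steps that the chain from $t$ makes out of sites in $(s_0+p,t]$. Consider a path ending with its $p$th such step. Some nonempty subset of these $p$ steps has total length divisible by $j_0$. Delete them and append steps of length $j_0$ with the same total length. By (A.1), the new path has at least $e^{M^2-M^2/2}$ times the probability of the old one. The old path thus has probability at most $e^{-M^2/2}$. There are at most $2^{pM}$ such paths, so the expected number of these costly steps is at most $p$.

Next, consider a visit to a site $s>s_0+m+p$ with $F_s<1/2$. With probability at least $1/2$, it is followed by a costly step or a killing at a site in $[s-m,s]$. Each such occurrence accounts for at most $m+1$ visits. The expected number of these visits is therefore at most $2(m+1)(p+1)$.

The quantity $M(A_Mv')_t$ is the expected sum of $v'$ over the first $M$ steps of the chain. Put $V_t^2=\sum_{t-2pM\le r<t}v_r^2$, and divide the elevated sites of $[s_0,t-1]$ into three groups.

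- Sites with $v_s\le v_s^*/M$ contribute at most $V_t$.
- Among sites with $v_s>Mv_s^*$, the values grow geometrically along each residue class modulo $m$. They contribute at most $2mV_t$.
- Every other site is resonant, or has $s\le s_0+m+p$, or has $F_s<1/2$. The expected number of visits to these sites is at most $2M^{0.92}$. By the Cauchy–Schwarz inequality they contribute at most $\sqrt2M^{0.46}V_t$.

Hence $(A_Mv')_t\le2M^{-0.54}V_t$. Since $\sum_tV_t^2\le2pM\|v\|^2$, this proves (A.9).

*Step 4: the weight of the bad sites at the realized level.*

Let $B_s^l$ be the event that $s$ is bad for the sequence $v_i^l$. Put
$$a_s^l=(v^l_{s,i})^2\,1\Big\{\sum_{r\le s}(v^l_{r,i})^2\le M\Big\}.$$
These weights are predictable, and $\sum_sa_s^l\le M$.

Fix $s$, and obtain $\xi'$ from $\xi$ by replacing the entries in $(s,s+pM]$ with independent copies. With probability at least $1/2$, independently of $\xi$, the new entries have absolute sum at most $M^2$. In that case Lemma A.1 gives $|\ell_i(\xi')-\ell_i(\xi)|\le1+2M^2+2\Xi_s$. Condition on $\xi'$, which determines $\mathcal F_s$ and is independent of the replaced entries. By (A.8),
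$$E\big[a_s^l1_{B_s^l}1\{\ell_i=l\}\big]\le2E\big[a_s^l\,\phi(\ell_i(\xi')-l)\big]=2E\big[a_s^l\,\phi(\ell_i-l)\big],$$
where
$$\phi(j)=\min\big\{e^{-\sqrt M},\ P(1+2M^2+2\Xi_s\ge|j|)\big\}.$$
The function $\phi$ does not depend on $s$. The second entry in the minimum is at most $CM^4/j^2$, so $\sum_j\phi(j)\le CM^2e^{-\sqrt M/2}$. Summing over $s$ and $l$ gives
$$E\sum_sa_s^{\ell_i}1_{B_s^{\ell_i}}\le CM^3e^{-\sqrt M/2}\le M^{-2}.$$
Thus, outside an event of probability $1/M$, the bound $\|v_i\|^2\le8R^2$ implies that the restriction of $v_i$ to bad sites has norm at most $M^{-1/2}$.

Finally, if $i\ge1$ is $M$-high, the restriction of $v_i$ to sites that are not elevated has norm at most $e^{k_i-\ell_i}g_ie^{M^3/2}\le e^{3R-M^3/2}$. For $i=0$ there are no such sites. Combine these bounds with (A.2), (A.9) and $R^2\le M^{0.01}$. ∎

**Lemma A.5.** *Fix $a\in[-1,1]^{p+1}$ and predictable sequences $b^l$, and put $b=b^\ell$. Outside an event of probability $C/M$, the conditions*
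$$\max_i\|v_i\|^2\le8R^2,\qquad\|b\|_\infty\le1/2,\qquad\Big\|b-\sum_ia_iv_i\Big\|_1\le R^3$$
*imply $S(b)\le\|b\|^2/3+C\log M$.*

*Proof.* We work on the event that the three conditions hold. We first show that, outside an event of probability $C/M$,
$$\|A_Mv_i\|\le1\quad\text{and}\quad|S(A_Mv_i)|\le C\qquad\text{for every }M\text{-high }i.\tag{A.10}$$

Let $M_j=2^jM$. For each $j\ge0$, discard an event of probability $C/M_j$ so that the following three statements hold.

- If $i$ is $M_j$-high, then $\|A_{M_j}v_i\|\le M_j^{-0.02}$. This is Lemma A.4.
- If $i$ is $M_{j+1}$-high, then $|S(A_{M_j}v_i-A_{M_{j+1}}v_i)|\le CM_j^{-0.02}\log M_j$. Indeed, $\pm\frac14M_j^{0.02}(A_{M_j}-A_{M_{j+1}})v_i$ is $M_j$-tame by the first statement and (A.3), so Lemma A.2(ii) applies.
- If $i$ is $M_j$-high but not $M_{j+1}$-high, then $|S(A_{M_j}v_i)|\le CM_j^{-0.02}\log M_j$. Here $\ell_i$ lies in a deterministic set of at most $8M_j^3$ integers. Apply (A.5) to $\pm\frac12M_j^{0.02}A_{M_j}v_i^l$ for each of them.

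For $i\ge1$, telescope up to the last $j$ for which $i$ is $M_j$-high. For $i=0$, telescope over all $j$ and use $A_{M_j}v_0\to0$. This proves (A.10).

By Lemma A.3, outside a further event of probability $C/M$, every index that is not $M$-high satisfies $|\ell_i-\log g_i|<M^3$. Write $v=\sum_ia_iv_i=v^{\rm hi}+v^{\rm lo}$, where $v^{\rm hi}$ collects the $M$-high indices. Then
$$b=(b-A_Mv)+A_Mv^{\rm lo}+A_Mv^{\rm hi}.$$
By (A.2), $\|A_M(b-v)\|\le1$. Together with (A.2) and (A.10), this shows that each of the first two terms has squared norm at most $C(\|b\|^2+1)$. Their supremum norms are at most one.

Let $\lambda\in(0,1/2]$ be a small constant. The sequence $\lambda(b-A_Mv)$ is $M$-tame by (A.3), so Lemma A.2(ii) applies to it. The sequence $\lambda A_Mv^{\rm lo}$ is one of at most $(2M^3+2)^p$ fixed predictable sequences, so (A.5) and a union bound apply to it. Outside an event of probability $C/M$, we obtain
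$$S(b)\le C\lambda(\|b\|^2+1)+C\lambda^{-1}\log M+C .$$
Choose $\lambda$ with $C\lambda\le1/3$. ∎

### A.5 Absence of cancellation

For $u\in\mathbb R^{p+1}$, put
$$Q_i(u)=\sum_t\min\{|u_i|w_{t,i},1\}^2,\qquad Q(u)=\sum_t\min\{|u\cdot w_t|,1\}^2 .$$
Also put
$$H_t^{i,k}=\min\{e^kw_{t,i}/\|w_i\|,1\}^2,\qquad\bar\eta_t=\max\{\eta_s:s\in I,\ |s-t|\le p\}.$$

**Lemma A.6.** *For a large integer $R$, the following hold with probability at least $1-C/R$.*

*(i) $\sum_tH_t^{i,k}e^{\bar\eta_t/4}\le R^2\sum_tH_t^{i,k}$ for all $i$ and all integers $0\le k\le3R$.*

*(ii) Every $u$ with $\max_i|u_i|\|w_i\|\le e^{3R}$ and $\max_iQ_i(u)\ge R^2$ satisfies $Q(u)\ge R^{3/2}$.*

*Proof.* (i) Fix $i,k$ and put $h_t=H_t^{i,k}/\sum_rH_r^{i,k}$. Replace one $\eta_s$ by an independent copy $\eta'$, and let $h'_t$ be the resulting weight. If $\eta_s>1$ and $\eta'\in[1,2]$, Lemma A.1 gives $h_t\le(2\eta_s)^{16}h'_t$. The variable $h'_t$ is independent of $\eta_s$ and has the law of $h_t$. Hence $E[h_te^{\eta_s/4}]\le CEh_t$. Summing over $t$ and over $|s-t|\le p$ gives $E\sum_th_te^{\bar\eta_t/4}\le C$. Markov's inequality and a union bound prove (i).

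(ii) Condition on the integer parts of $y_1,\dots,y_n$. This confines the path to a unit cube. Fix a reference path in the cube and mark its quantities with $\circ$. On the cube, $w_{t,i}$ and $\eta_t$ are within a factor $e^2$ of $w^\circ_{t,i}$ and $\eta^\circ_t$.

Let $\mathcal N$ consist of the nonzero vectors $\nu$ whose coordinates $\nu_i$ are $0$ or $\pm e^{j/R}/\|w_i^\circ\|$, with $j$ an integer and $|j|\le4R^2$. Then $|\mathcal N|\le R^C$. Say that $\nu$ *cancels at $t$* if
$$|\nu\cdot x_t|<R^{-0.1}\sum_j|\nu_j|x_{t,j}.$$

Let $t>p$ and $\bar\eta_t^\circ\le9e^2\log R$. Condition further on all $y_s$ outside the block $[t-p,t-1]$. The log-density of the path is $\sum_s(\xi_s-\eta_s)/2$ plus a constant, so it is $C\log R$-Lipschitz in the block coordinates. The conditional density of the block is therefore at most $(C\log R)^p$.

If $\nu$ cancels at $t$, some $j\ge1$ carries at least a fraction $1/(4p)$ of $\sum_j|\nu_j|x_{t,j}$. Then $|\nu\cdot x_t|\le4pR^{-0.1}|\nu_j|x_{t,j}$. Given the other coordinates, this confines $y_{t-j}$ to an interval of length $CR^{-0.1}$. The conditional probability of cancellation is thus at most $1/2$.

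For $\nu\in\mathcal N$ and an index $i$, put
$$q_t=\min\{|\nu_i|w^\circ_{t,i},1\}^2\,1\{t>p,\ \bar\eta^\circ_t\le9e^2\log R\},\qquad q=\sum_tq_t .$$
These numbers are constant on the cube. Choose a residue class modulo $p$ whose weight $q'$ is at least $q/p$. Its blocks are disjoint. Let $X$ be the total weight of the times in this class at which $\nu$ does not cancel. Successive conditioning gives $Ee^{-X}\le e^{-q'/4}$, so $P(X<q'/8)\le e^{-q'/8}$. Hence, with probability at least $1-1/R$,
$$\sum_tq_t1\{\nu\text{ does not cancel at }t\}\ge\frac q{8p}\qquad\text{for all }(\nu,i)\text{ with }q\ge R.\tag{A.11}$$

Assume (i) and (A.11), and let $u$ be as in (ii), with $Q_i(u)\ge R^2$. Obtain $u'$ by setting to zero the coordinates with $|u_j|\|w_j\|<1$. This leaves $u_i$ unchanged and changes $Q^{1/2}$ by at most $p+1$. Choose $\nu\in\mathcal N$ that agrees with $u'$ coordinatewise up to a factor $e^{1/R}$.

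Apply (i) with $k=\lceil\log(|u_i|\|w_i\|)\rceil$. The times with $\bar\eta_t>9\log R$ carry at most a fraction $R^{-1/4}$ of $\sum_tH_t^{i,k}$, and this sum is at least $R^2$. At the other times $t>p$ we have $q_t\ge cH_t^{i,k}$. So $q\ge cR^2$.

Where $\nu$ does not cancel, $|u'\cdot w_t|\ge(R^{-0.1}-2/R)\sum_j|\nu_j|w_{t,j}$. By (A.11), $Q(u')\ge cR^{1.8}$, and (ii) follows. ∎

### A.6 Proofs of Theorems 2.1 and 2.3

For $\theta\in\Theta$, put
$$u=\theta-\theta^*,\qquad r_t=1+u\cdot w_t,\qquad b_t=\tfrac12(1-1/r_t),\qquad D(\theta)=\sum_t\log\cosh\big(\tfrac12\log r_t\big).$$
On $J$ we have $r_t=\sigma_t^2(\theta)/\sigma_t^2$. Since $1-b_t=r_t^{-1/2}\cosh(\frac12\log r_t)$,
$$L_J(\theta,\theta^*)+D(\theta)=2\Lambda(b).\tag{A.12}$$

**Lemma A.7.** *For a large integer $R$, with probability at least $1-C/R$, every $\theta$ with $D(\theta)\le R$ satisfies*
$$\max_i|u_i|\|w_i\|\le e^{3R}\qquad\text{and}\qquad L_J(\theta,\theta^*)+D(\theta)\le C\log R .$$

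*Proof.* Work on the event of Lemma A.6, and let $D(\theta)\le R$. Then $|\log r_t|\le2R+2$ and $Q(u)\le CR$. Because $\theta$ and $\theta^*$ are nonnegative, $|u_i|w_{t,i}\le\max\{r_t,1\}\le e^{2R+2}$. For $\lambda\in(0,1]$ it follows that
$$|\lambda u_i|\|w_i\|\le e^{2R+2}Q_i(\lambda u)^{1/2}.$$
Suppose $\max_iQ_i(u)>R^2$, and choose $\lambda$ with $\max_iQ_i(\lambda u)=R^2$. Lemma A.6(ii) then gives $R^{3/2}\le Q(\lambda u)\le Q(u)\le CR$, which is false for large $R$. Hence all $Q_i(u)\le R^2$, and the first claim follows.

Put $k_i=\max\{0,\lceil\log|u_i|+\ell_i\rceil\}$ and $c_i=e^{k_i-\ell_i}$. Then
$$k_i\le3R,\qquad|u_i|\le c_i,\qquad\sum_t\min\{c_iw_{t,i},1\}^2\le8R^2.\tag{A.13}$$
The set $B=\{t:\max_ic_iw_{t,i}>\delta\}$ has at most $CR^2$ elements. For fixed values of $k$ and $\ell$, its indicator is predictable. We bound the parts of $\Lambda(b)$ on and off $B$ separately.

*The part on $B$.* We have $\theta_i\le\theta_i^*+e^{3R-\ell_i}$. Round $\theta_i$ upward to the grid
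$$(\theta_i^*+e^{-\ell_i})\,e^{j_i/R^3},\qquad j_i\in\mathbb Z,\quad|j_i|\le3R^4,$$
and let $r',b'$ correspond to the rounded parameter. Since $(\theta_i^*+e^{-\ell_i})w_{t,i}\le4$,
$$r_t\le r'_t\le e^{1/R^3}r_t+4(p+1)e^{-3R}\le e^{2/R^3}r_t .$$
Thus $b_t\le b'_t$ and $\log(1-b_t)\le\log(1-b'_t)+2/R^3$. It follows that $\Lambda(b1_B)\le\Lambda(b'1_B)+1$.

By Lemma A.1, $\operatorname{disp}(b'1_B)\le\sum_{t\in B}|\log r'_t|\le CR^3$. There are at most $R^C$ choices of $(k,j)$, and each defines a family to which Lemma A.2(i) applies. Outside an event of probability $1/R$, we get $\Lambda(b1_B)\le C\log R$ for all the $\theta$ considered.

*The part off $B$.* Define $v_i$ from $k$ as in Section A.4, and put $a_i=u_i/c_i\in[-1,1]$. Then $b1_{B^c}=b(a)$, where
$$b_t(a)=\varphi\Big(\sum_ia_iv_{t,i}\Big)1\{t\notin B\},\qquad\varphi(x)=\frac x{2+2x}.$$
Under (A.13), every $a\in[-1,1]^{p+1}$ satisfies
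$$\|b(a)\|_\infty\le1/6,\qquad\Big\|b(a)-\tfrac12\sum_ia_iv_i\Big\|_1\le CR^2 .$$

Take $M=R^{200(p+1)}$. Apply Lemma A.5, for every $k$, to the sequences $\pm v_i$ and to $b(a)$ with $a$ in a grid of mesh $R^{-5}$. The total exceptional probability is at most $C/R$. Outside this event, for each $k$ satisfying the last bound in (A.13), we have $|S(v_i)|\le CR^2$. By (A.4), we also have $\Lambda(b(a))\le C\log R$ on the grid.

On the whole cube,
$$2\,\partial_{a_i}\Lambda(b(a))=\tfrac12S(v_i)+O\Big(\sum_t(1+\eta_t)\sum_j\min\{c_jw_{t,j},1\}^2\Big).$$
The summands $\min\{c_jw_{t,j},1\}^2$ are within a factor $e^2$ of $H_t^{j,k_j}$. By Lemma A.6(i) and (A.13), the derivative is therefore $O(R^4)$. So the bound on the grid extends to the cube. Adding the two parts and using (A.12) completes the proof. ∎

*Proof of Theorem 2.1.* Apply Lemma A.7 with $2^jR$ for all $j\ge0$. With probability at least $1-C/R$, every $\theta$ with $D(\theta)\le R$ has $L_J(\theta,\theta^*)\le C\log R$, and every other $\theta$ has
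$$L_J(\theta,\theta^*)\le\max_{j\ge1}\{C\log(2^jR)-2^{j-1}R\}\le-R/2.\tag{A.14}$$
Hence $P(W_J(\theta^*)>C\log R)\le C/R$ for all large integers $R$. This is the asserted exponential bound for $J$, and Section A.1 extends it to $I$. Corollary 2.2 follows immediately. ∎

*Proof of Theorem 2.3.* Every $\theta\in\mathcal E_I(z)$ has $L_I(\theta,\theta^*)>-z-1$. We prove the conclusion for all $\theta$ satisfying this strict inequality. Its failure is an open condition on $\theta^*$ and the history, so the reduction in Section A.1 applies.

Let $J$ be the longer of $J_1$ and $J_2$. Then $|J|\ge\max\{4p,n/3\}$ and $g_i\ge c\sqrt n\,\Upsilon^{-i}$. With probability at least $1-C/R$, the other pieces contribute at most $C\log R$ to $L_I(\theta,\theta^*)$, uniformly in $\theta$. If $R$ is large in terms of $z$, this gives $L_J(\theta,\theta^*)>-R/2$, and (A.14) forces $D(\theta)\le R$. Lemmas A.7 and A.3 now give $|u_i|\le e^{4R}/g_i$ with probability at least $1-C/R$. Choose $R\ge C/\rho$. ∎

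### A.7 Proofs of Theorems 2.4 and 3.1

*Proof of Theorem 2.4.* Constants now depend on $p$ and $q$. Put $d=1+p+q$ and $r_t=\sigma_t^2(\theta)/\sigma_t^2$. By continuity it suffices to consider $\theta$ with positive coordinates.

(i) For $R=C(n+z)$, the event $\sum_t(\eta_t+|\xi_t|)\le R$ has probability at least $1-e^{-z}$. We work on it. If $L_I(\theta,\theta^*)\ge0$, then each term $\eta_t(1-1/r_t)-\log r_t$ is at least $-R$. This gives $|\log r_t|\le2R$.

Write $\sigma_t^2(\theta)=\sum_\nu c_{t,\nu}\theta^\nu$, a polynomial in $\theta$ with at most $(n+1)^d$ monomials. Both $c_{t,\nu}$ and $\sigma_t^2$ are polynomials in $\eta$ with nonnegative coefficients and degree at most one in each variable. They are therefore within a factor $e^R$ of their values at $\xi=0$. Let $\gamma_\nu$ be the value of $\max_tc_{t,\nu}/\sigma_t^2$ at $\xi=0$. Every $\theta$ with $L_I(\theta,\theta^*)\ge0$ lies in the deterministic set
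$$\Theta_R=\{\theta:\gamma_\nu\theta^\nu\le e^{4R}\text{ for all }\nu\}.$$

Call $\nu$ *active* at $\theta$ if $\gamma_\nu\theta^\nu\ge e^{-5R}$. The inactive terms sum to at most $(n+1)^de^{-3R}\sigma_t^2\le e^{-2R}\sigma_t^2/n$. The active set is determined by the position of $\log\theta$ relative to at most $(n+1)^d$ hyperplanes in $\mathbb R^d$. So it takes at most $n^C$ values.

For each active set, choose among its elements a basis of their span with maximal volume. By Cramer's rule, every active $\nu$ has coefficients in $[-1,1]$ in this basis. Classify the points of $\Theta_R$ by their active set, and by the values of $\log(\gamma_\nu\theta^\nu)\in[-5R,4R]$ on the basis to precision $1/(dn)$. There are at most $R^C$ classes. Fix a representative $\theta'$ of each.

If $L_I(\theta,\theta^*)\ge0$ and $\theta'$ represents $\theta$, then
$$1\le e^{3/n}\sigma_t^2(\theta')/\sigma_t^2(\theta)\le e^{5/n}\qquad\text{for all }t\in I.$$
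Hence the log-likelihood ratio of the predictable variances $e^{3/n}\sigma_t^2(\theta')$ is at least $L_I(\theta,\theta^*)-5/2$. Each of these likelihood ratios has mean one. Markov's inequality and a union bound prove (i).

(ii) Fix $\beta\in(0,1)$. Take $\alpha_1=\{(1-\beta^2)/n\}^{1/2}$, $\beta_1=\beta$ and $\omega=1-\alpha_1-\beta$, with all other coefficients zero. For large $n$ this lies in $\Theta$, and
$$\sigma_t^2(\theta)=1+\alpha_1\sum_{j=1}^{t-1}\beta^{j-1}(\eta_{t-j}-1).$$
A second-order expansion and the martingale central limit theorem show that $L_I(\theta,\theta^*)$ converges in law to $Z_\beta-1/2$, jointly for finitely many $\beta$. The $Z_\beta$ are jointly Gaussian and standard, with correlations
$$\frac{\{(1-\beta^2)(1-\beta'^2)\}^{1/2}}{1-\beta\beta'}.$$
This tends to zero as $\beta'\to1$ with $\beta$ fixed. We can thus choose any number of nearly independent $Z_\beta$. Their maximum exceeds any given level with probability arbitrarily close to one. ∎

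*Proof of Theorem 3.1.* Let $P'$ be the law that agrees with $P$ before $I_k$ and follows the ARCH model with parameter $\theta$ on $I_k$. Let $G$ be the event that $W_J(\theta)\le\mathfrak z/2$ for $J=I_k$ and for both pieces of every split used in $T_1,\dots,T_k$. Theorem 2.1, applied conditionally on the past, gives $P'(G^c)\le\rho$.

On $G$, each of $T_1,\dots,T_k$ is at most $\mathfrak z$, because a split statistic is bounded by $W_J(\theta)+W_{J'}(\theta)$. So $\hat k\ge k$, and the second inequality holds as well. The third is trivial if $\hat k=k$. If $\hat k>k$, the split at $T-m_k$ gives $L_{I_k}(\tilde\theta_{I_k},\hat\theta)\le T_{\hat k}\le\mathfrak z$, as in the proof of Theorem 4.4 of CHS.

If $\Delta=0$, then $P=P'$. In general $\Delta$ is the Kullback–Leibler divergence of $P$ from $P'$, and the data processing inequality gives $\Delta\ge P(G^c)\log(1/\rho)-\log2$. ∎
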